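\documentclass[12pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\op}{o_p(n^{-1/2})}

\title{Asymptotic Normality of Included-IV Regressions\\ without Donsker Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao and Wang (2023) propose two semiparametric estimators for an endogenous
linear regression that has no excluded instrument, and show that both are
asymptotically normal with the same variance. We give an elementary proof of
this theorem, for every Sobolev order $s>d_z/2$ and with no added condition on
the distribution of the data. The proof reads the result off the normal
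equations and bounds all remainders by the Cauchy--Schwarz inequality, in a norm
that depends on the sample size. It uses no Donsker theorem, entropy bound,
functional derivative, or general theorem on two-step estimation.

\medskip
\noindent\textbf{Keywords}: included instrument, generated regressor, asymptotic
normality, Sobolev space, elementary proof
\end{abstract}

\section{Introduction}

An exogenous regressor can act as an instrument even though it appears in the
outcome equation, provided that it moves the mean of the endogenous regressor
nonlinearly. Gao and Wang (2023), henceforth GW, build two semiparametric
estimators on this observation. Their identification formula is a one-line
computation. Their main theorem on the estimators (GW, Theorem 2) establishes
asymptotic normality, and its proof draws on empirical process theory and on the
two-step framework of Newey and McFadden (1994).

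This paper proves that theorem with the classical law of large numbers and
central limit theorem as its only probabilistic limit theorems.

For an illustration, take scalar $X_i$ and $Z_i$ with
\[
Y_i=\alpha_0+\beta_0Z_i+\gamma_0X_i+\epsilon_i,\qquad \E[\epsilon_i\mid Z_i]=0,
\]
and regress $Y_i$ on $1$, $Z_i$ and $\hat\pi(Z_i)$, where $\hat\pi$ estimates
$\pi_0(z)=\E[X_i\mid Z_i=z]$. The error $\hat f=\hat\pi-\pi_0$ enters the normal
equations only through averages of the two forms
\[
\frac1n\sum_{i=1}^nA_i\hat f(Z_i)\qquad\text{and}\qquad
\frac1n\sum_{i=1}^n\hat f(Z_i)^2,
\]
where $A_i$ is a fixed function of observation $i$. The task is to replace these
averages by population integrals at a cost of $\op$, although $\hat f$ is
computed from the same sample.

The idea is to merge the smoothness condition and the rate condition on $\hat f$
into one Hilbert norm,
\[
\|f\|_n^2:=\|f\|_{\cH}^2+\sqrt n\,\E[f(Z_i)^2],
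\]
where $\|\cdot\|_{\cH}$ is the Sobolev norm. In this norm $\hat f$ is bounded in
probability. Over the unit ball of a Hilbert space, Cauchy--Schwarz bounds the
sampling error of both averages in terms of the pointwise envelope of the ball
alone. That envelope tends to zero, because a function with a given modulus of
continuity and a small mean square is small at each point of the support.

\medskip

Our contribution is the proof; the theorem is due to GW. We know of no other
proof of it. Related work without excluded instruments, such as Tsyawo (2023)
and Dong, Gao, Linton, and Peng (2026), analyzes different estimators. GW state
their first-stage assumption informally. We write it out in the form that their
proof requires, and Section \ref{sec:reading} explains why nothing is lost by
doing so.

The closest line of work exploits Hilbert space structure in empirical
processes. Marcus (1985) derives the Donsker property of Sobolev balls from that
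structure. Mendelson (2002) and Bartlett, Bousquet, and Mendelson (2005) bound
local complexities of kernel classes by replacing the intersection of two balls
with an ellipsoid and applying Cauchy--Schwarz. We borrow this device. A Sobolev
norm that varies with the sample size also appears in Shang and Cheng (2013),
and our squared envelope is a rescaled reciprocal of the regularized Christoffel
function of Pauwels, Bach, and Vert (2018). What we observe is that pointwise
convergence of the envelope to zero, at no particular rate, disposes of both the
linear and the quadratic remainders in the problem of GW.

A second line of work concerns generated regressors. Expanding the normal
equations is the classical method when the first stage is parametric, as in
Pagan (1984). The form of the correction for a nonparametric first stage is due
to Newey (1994).

Section \ref{sec:model} sets up the model, and Section \ref{sec:est} states the
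theorem and the one lemma behind it. Section \ref{sec:disc} compares the argument
with other approaches, and Section \ref{sec:conc} concludes. Appendix
\ref{sec:proofs} contains the proofs.

\section{Model and Identification}\label{sec:model}

The observations $(Y_i,X_i,Z_i)\in\R\times\R^{d_x}\times\R^{d_z}$,
$i=1,\dots,n$, are i.i.d., have finite second moments, and satisfy
\begin{equation}\label{eq:model}
Y_i=\alpha_0+Z_i'\beta_0+X_i'\gamma_0+\epsilon_i .
\end{equation}
We drop the index $i$ for a generic observation. Let $\cZ$ be the support of
$Z$, let $\theta_0:=(\alpha_0,\beta_0',\gamma_0')'$, and put
\[
\pi_0(Z):=\E[X\mid Z],\qquad h_0(Z):=\E[Y\mid Z],\qquad W:=(1,Z',\pi_0(Z)')'.
\]
The first-stage disturbances are $u:=X-\pi_0(Z)$ and $v:=Y-h_0(Z)$. Assumptions
and theorems are numbered as in GW.

\begin{assumption}[Exogeneity]\label{a:exog}
$\E[\epsilon\mid Z]=0$.
\end{assumption}

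\begin{assumption}[Full Rank]\label{a:rank}
The matrix $\Sigma_0:=\E[WW']$ is invertible.
\end{assumption}

Conditioning \eqref{eq:model} on $Z$, and then subtracting the result from
\eqref{eq:model}, gives
\begin{equation}\label{eq:two}
h_0(Z)=W'\theta_0,\qquad v-u'\gamma_0=\epsilon .
\end{equation}
Hence $\E[WY]=\E[Wh_0(Z)]=\Sigma_0\theta_0$, which is the identification
argument of GW.

\begin{thm}[Identification; GW]
If Assumptions \ref{a:exog} and \ref{a:rank} hold, then
$\theta_0=\Sigma_0^{-1}\E[WY]=\Sigma_0^{-1}\E[Wh_0(Z)]$.
\end{thm}

\section{Estimation and Asymptotic Normality}\label{sec:est}

\subsection{The Estimators $\hat\theta$ and $\hat\theta^*$}

For a function $\varphi$ of one observation, write $P_n[\varphi]$ for its sample
mean, $P[\varphi]$ for its population mean, and
$\Gn[\varphi]:=\sqrt n\,(P_n[\varphi]-P[\varphi])$. Estimated functions are held
fixed inside $P$. Given first-stage estimators $\hat\pi$ and $\hat h$, set
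$\hat W:=(1,Z',\hat\pi(Z)')'$ and $\hat\Sigma:=P_n[\hat W\hat W']$. The two
estimators are
\[
\hat\theta:=\hat\Sigma^{-1}P_n[\hat WY],\qquad
\hat\theta^*:=\hat\Sigma^{-1}P_n[\hat W\hat h],
\]
defined arbitrarily when $\hat\Sigma$ is singular.

Let $\cH$ be the Sobolev space of order $s>d_z/2$ on $\cZ$. It consists of the
restrictions to $\cZ$ of the continuous functions in $H^s(\R^{d_z})$, each
carrying the smallest norm among its extensions. This definition allows any
support, including discrete and unbounded ones.\footnote{On the closure of a
bounded Lipschitz domain it agrees with the usual definition up to equivalence
of norms. There the spaces $W^{s,p}$ with $p\ge2$ and the H\"older spaces of
order $s$ embed continuously in $H^{s'}$ for $d_z/2<s'<s$, so they are covered
as well.} We use only that $\cH$ is a separable Hilbert space and that, for all
$f\in\cH$ and all $z,\tilde z\in\cZ$ with $\|z-\tilde z\|\le r$,
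\begin{equation}\label{eq:embed}
|f(z)|\le C\|f\|_{\cH},\qquad |f(z)-f(\tilde z)|\le\omega(r)\|f\|_{\cH},
\end{equation}
where $C<\infty$ and $\omega(r)\to0$ as $r\to0$. This is the elementary Sobolev
embedding.\footnote{The squared norm in $H^s(\R^{d_z})$ is
$\int|\mathcal Ff(\xi)|^2(1+\|\xi\|^2)^s\,d\xi$, where $\mathcal F$ is the
unitary Fourier transform. Fourier inversion and Cauchy--Schwarz give
\eqref{eq:embed} with $C^2=\int(1+\|\xi\|^2)^{-s}d\xi$ and
$\omega(r)^2=\int\min(2,r\|\xi\|)^2(1+\|\xi\|^2)^{-s}d\xi$. The first integral
is finite because $s>d_z/2$, and the second tends to zero by dominated
convergence.} Conditions on vector-valued functions apply to each component.

\begin{assumption}[Moments]\label{a:mom}
$\E[\epsilon^4+\|X\|^4+\|Z\|^4]<\infty$.
\end{assumption}

\begin{assumption}[First Stage]\label{a:fs}
\leavevmode
\begin{itemize}
\item[(a)] $\pi_0$ and $h_0$ lie in $\cH$.
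\item[(b)] With probability tending to one, $\hat\pi$ and $\hat h$ lie in $\cH$,
and their norms in $\cH$ are $O_p(1)$. They are asymptotically linear, in the
sense that
\begin{align}
P[W(\hat\pi-\pi_0)'\gamma_0]&=P_n[Wu'\gamma_0]+\op,\label{eq:ALpi}\\
P[W(\hat h-h_0)]&=P_n[Wv]+\op.\label{eq:ALh}
\end{align}
\item[(c)] $P[\|\hat\pi-\pi_0\|^2]$ and $P[(\hat h-h_0)^2]$ are $\op$.
\end{itemize}
\end{assumption}

\begin{thm}[Asymptotic Normality; GW]\label{thm:main}
Let Assumptions \ref{a:exog}--\ref{a:fs} hold, and put
$V_0:=\Sigma_0^{-1}\E[\epsilon^2WW']\Sigma_0^{-1}$. For each
$\tilde\theta\in\{\hat\theta,\hat\theta^*\}$,
\begin{equation}\label{eq:IF}
\sqrt n\,(\tilde\theta-\theta_0)
=\Sigma_0^{-1}\frac1{\sqrt n}\sum_{i=1}^nW_i\epsilon_i+o_p(1),
\end{equation}
and therefore
$\sqrt n\,(\tilde\theta-\theta_0)\overset{d}{\longrightarrow}\mathcal N(0,V_0)$.
The result for $\hat\theta$ needs no condition on $h_0$ or $\hat h$. If
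$\E[\epsilon^2\mid Z]=\sigma_\epsilon^2$ is constant, then
$V_0=\sigma_\epsilon^2\Sigma_0^{-1}$.
\end{thm}

The theorem follows from the normal equations and the next lemma.

\begin{lem}[Averages of First-Stage Errors]\label{lem:avg}
Let $\hat f$ and $\hat g$ be random functions, depending on the sample in any
way, that lie in $\cH$ with probability tending to one and satisfy
\[
\|\hat f\|_{\cH}+\|\hat g\|_{\cH}=O_p(1),\qquad P[\hat f^2]+P[\hat g^2]=\op.
\]
Let $A$ be a fixed function of one observation with $P[A^2]<\infty$. Then
\[
P_n[A\hat f]=P[A\hat f]+\op,\qquad P_n[\hat f\hat g]=\op .
\]
\end{lem}

\subsection{Discussion about Assumption \ref{a:fs}(b)}\label{sec:reading}

GW ask that the first-stage estimators belong to a Sobolev space and be
``asymptotically linear,'' without a formula for either requirement. Our version
spells out how their proof uses each of them.

Membership in $\cH$ is used to place the estimators in a Donsker class. It is the
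bounded subsets of $\cH$ that are Donsker, and not the whole linear space, so the
condition has to be understood as membership in a ball. Our $O_p(1)$ bound is
implied by that.

Asymptotic linearity is used to apply Theorem 8.1 of Newey and McFadden (1994).
A hypothesis of that theorem is that the population derivative, evaluated at the
first-stage error, equals the sample mean of a correction term up to $\op$. The
correction terms in GW are $Wu'\gamma_0$ for $\hat\theta$ and $-W\epsilon$ for
$\hat\theta^*$. For $\hat\theta$ the hypothesis is exactly \eqref{eq:ALpi}, and
for $\hat\theta^*$ it is \eqref{eq:ALpi} minus \eqref{eq:ALh}. The particular
correction matters. The oracle $\hat\pi=\pi_0$ is asymptotically linear with
correction zero, yet it replaces $\epsilon^2$ by $v^2$ in the asymptotic variance
of $\hat\theta$, as the online appendix of GW notes.

The following result is not needed for Theorem \ref{thm:main}. It shows that our
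form of asymptotic linearity is the weakest one that yields the expansion
\eqref{eq:IF} derived by GW, and that the norm bound cannot simply be removed.

\begin{prop}[Role of the First-Stage Conditions]\label{prop:nec}
\leavevmode
\begin{itemize}
\item[(a)] Let Assumptions \ref{a:exog}--\ref{a:fs} hold, except possibly for
\eqref{eq:ALpi} and \eqref{eq:ALh}. Then \eqref{eq:IF} holds for $\hat\theta$ if
and only if \eqref{eq:ALpi} holds. It holds for both estimators if and only if
\eqref{eq:ALpi} and \eqref{eq:ALh} hold.
\item[(b)] If the $O_p(1)$ norm bound is deleted and every other condition is
kept, both estimators can be inconsistent.
\end{itemize}
\end{prop}

Part (b) also shows that \eqref{eq:ALpi} and \eqref{eq:ALh} do not contain the
conclusion. They restrict population integrals of the first stage, whereas the
estimators depend on its values at the sample points. Lemma \ref{lem:avg}
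supplies the link between the two. Escanciano and Gazzei (2026, Appendix C.2)
give a related example, in which an $o(n^{-1/4})$ rate fails to deliver
stochastic equicontinuity.

\section{Discussion}\label{sec:disc}

\subsection{Comparison: The Donsker Approach}

GW introduce a population criterion for each estimator and show that $\theta_0$
is its unique minimizer. They invoke the Donsker property of Sobolev classes and
transfer it to classes of products. They then compute a pathwise derivative for
each criterion and appeal to Theorems 8.1 and 8.2 of Newey and McFadden (1994).
Written out in full, this route needs a chaining argument or a central limit
theorem in Hilbert space, a preservation result for products with unbounded
multipliers, and a check of the remainder conditions in the two-step theorems.

Here Lemma \ref{lem:avg} replaces all of the empirical process theory, and it is
proved directly from \eqref{eq:embed} by computing variances of sample means.
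Multiplying out two products replaces the criteria, the derivatives and the
two-step theorems. No preliminary proof of consistency is required.

\subsection{Comparison: Sample Splitting and Stability}

Donsker conditions can also be avoided by cross-fitting (Chernozhukov et al.,
2018) or by leave-one-out stability of the first stage (Chen, Syrgkanis, and
Austern, 2022). The former changes the estimator and the latter changes the
assumptions, so neither gives Theorem \ref{thm:main}. Our bounds hold for all
functions in $\cH$ at once, which is why both stages may use the same sample.

\section{Conclusion}\label{sec:conc}

The asymptotic normality of the two included-IV estimators of GW follows from
their normal equations and one second-moment bound. The smoothness threshold
$s>d_z/2$ enters only by making the Sobolev ball bounded and equicontinuous.
Lemma \ref{lem:avg} does not involve the model, so it is available for other
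least-squares procedures with smooth generated regressors.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Bartlett, P. L., O. Bousquet, and S. Mendelson (2005): ``Local Rademacher
Complexities,'' \emph{Annals of Statistics}, 33, 1497--1537.

Chen, Q., V. Syrgkanis, and M. Austern (2022): ``Debiased Machine Learning
without Sample-Splitting for Stable Estimators,'' arXiv:2206.01825.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and
J. Robins (2018): ``Double/Debiased Machine Learning for Treatment and
Structural Parameters,'' \emph{Econometrics Journal}, 21, C1--C68.

Dong, C., J. Gao, O. Linton, and B. Peng (2026): ``Identification, Estimation
and Inference Based on Constructed Instruments,'' arXiv:2607.05699.

Escanciano, J. C., and G. Gazzei (2026): ``Debiasing Functionals of Conditional
Distributions,'' arXiv:2610.38529.

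Gao, W. Y., and R. Wang (2023): ``IV Regressions without Exclusion
Restrictions,'' arXiv:2304.00626, version dated July 30, 2023.

Marcus, D. J. (1985): ``Relationships between Donsker Classes and Sobolev
Spaces,'' \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte
Gebiete}, 69, 323--330.

Mendelson, S. (2002): ``Geometric Parameters of Kernel Machines,'' in
\emph{Computational Learning Theory (COLT 2002)}, Springer, 29--43.

Newey, W. K. (1994): ``The Asymptotic Variance of Semiparametric Estimators,''
\emph{Econometrica}, 62, 1349--1382.

Newey, W. K., and D. McFadden (1994): ``Large Sample Estimation and Hypothesis
Testing,'' in \emph{Handbook of Econometrics}, Vol.~4, Chapter 36.

Pagan, A. (1984): ``Econometric Issues in the Analysis of Regressions with
Generated Regressors,'' \emph{International Economic Review}, 25, 221--247.

Pauwels, E., F. Bach, and J.-P. Vert (2018): ``Relating Leverage Scores and
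Density using Regularized Christoffel Functions,'' \emph{Advances in Neural
Information Processing Systems}, 31; arXiv:1805.07943.

Shang, Z., and G. Cheng (2013): ``Local and Global Asymptotic Inference in
Smoothing Spline Models,'' \emph{Annals of Statistics}, 41, 2608--2638.

Tsyawo, E. S. (2023): ``Feasible IV Regression without Excluded Instruments,''
\emph{Econometrics Journal}, 26; arXiv:2103.09621.
\par\endgroup

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:avg}}

\begin{proof}
Changing $\hat f$ and $\hat g$ on an event of vanishing probability, we may
assume that they always lie in $\cH$. For each $n$, the norm
\[
\|f\|_n^2:=\|f\|_{\cH}^2+\sqrt n\,P[f^2]
\]
is a Hilbert norm on $\cH$, equivalent to the original one by \eqref{eq:embed}.
By hypothesis, $\|\hat f\|_n$ and $\|\hat g\|_n$ are $O_p(1)$. Take any
nonrandom orthonormal basis $(e_j)$ for $\|\cdot\|_n$; it depends on $n$.
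Parseval's identity for the bounded functional $f\mapsto f(z)$ gives
\[
K_n(z):=\sum_je_j(z)^2=\sup_{\|f\|_n\le1}f(z)^2\le C^2 .
\]

We claim that $K_n(z)\to0$ for every $z\in\cZ$. For $r>0$, the event
$\{\|Z-z\|\le r\}$ has probability $p_r>0$, since $z$ is in the support. If
$\|f\|_n\le1$, then $|f(z)|\le\omega(r)+|f(Z)|$ on this event, and
$P[|f|]\le P[f^2]^{1/2}\le n^{-1/4}$. Averaging over the event and taking the
supremum over $f$ yields
\[
K_n(z)^{1/2}\le\omega(r)+n^{-1/4}/p_r .
\]
Let $n\to\infty$ and then $r\to0$ to obtain the claim.

Now expand arbitrary $f,g\in\cH$ in the basis. The expansions converge uniformly
by \eqref{eq:embed}, so $\Gn$ can be applied term by term, and Cauchy--Schwarz
gives
\[
\Gn[Af]^2\le\|f\|_n^2\sum_j\Gn[Ae_j]^2,\qquad
\Gn[fg]^2\le\|f\|_n^2\|g\|_n^2\sum_{j,k}\Gn[e_je_k]^2 .
\]
The two sums do not involve $f$ or $g$. Since
$\E\big[\Gn[\varphi]^2\big]\le P[\varphi^2]$ for nonrandom $\varphi$, their
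expectations are at most $P[A^2K_n]$ and $P[K_n^2]$. Both bounds tend to zero by
dominated convergence, so both sums are $o_p(1)$ by Markov's inequality. Taking
$f=\hat f$ and $g=\hat g$ shows that $\Gn[A\hat f]$ and $\Gn[\hat f\hat g]$ are
$o_p(1)$. Finally, $|P[\hat f\hat g]|\le P[\hat f^2]+P[\hat g^2]=\op$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Put
\[
\Delta:=\hat W-W=(0,0',(\hat\pi-\pi_0)')',\qquad
\delta:=(\hat\pi-\pi_0)'\gamma_0,\qquad \eta:=\hat h-h_0 .
\]
By Assumption \ref{a:fs}, Lemma \ref{lem:avg} applies to $\delta$, $\eta$ and the
components of $\Delta$. By Assumption \ref{a:mom} and Jensen's inequality, $W$,
$v$ and $W\epsilon$ are square integrable. The lemma gives
$P_n[\|\Delta\|^2]=o_p(1)$, so by Cauchy--Schwarz and the law of large numbers,
$\hat\Sigma=P_n[WW']+o_p(1)=\Sigma_0+o_p(1)$. In particular, $\hat\Sigma$ is
invertible with probability tending to one.

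By \eqref{eq:two}, $Y-\hat W'\theta_0=v-\delta$ and
$\hat h-\hat W'\theta_0=\eta-\delta$. Multiply out the normal equations and apply
the lemma to every term that contains a first-stage error:
\begin{align}
\hat\Sigma(\hat\theta-\theta_0)&=P_n[(W+\Delta)(v-\delta)]
 =P_n[Wv]-P[W\delta]+\op,\label{eq:ne1}\\
\hat\Sigma(\hat\theta^*-\theta_0)&=P_n[(W+\Delta)(\eta-\delta)]
 =P[W\eta]-P[W\delta]+\op.\label{eq:ne2}
\end{align}
In the first line we used $P[\Delta v]=0$, which holds because $\E[v\mid Z]=0$.

By \eqref{eq:ALpi}, \eqref{eq:ALh} and \eqref{eq:two}, both right-hand sides
equal
\[
P_n[W(v-u'\gamma_0)]+\op=P_n[W\epsilon]+\op .
\]
As $\E[W\epsilon]=0$, the central limit theorem and Slutsky's lemma give
\eqref{eq:IF} and the normal limit. The argument for $\hat\theta$ uses neither
$\eta$ nor \eqref{eq:ALh}. Under homoskedasticity, conditioning on $Z$ gives
$\E[\epsilon^2WW']=\sigma_\epsilon^2\Sigma_0$.
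\end{proof}

\subsection{Proof of Proposition \ref{prop:nec}}

\begin{proof}
(a) Sufficiency was just proved. The convergence of $\hat\Sigma$ and equations
\eqref{eq:ne1}--\eqref{eq:ne2} were obtained without \eqref{eq:ALpi} or
\eqref{eq:ALh}. If \eqref{eq:IF} holds for $\tilde\theta$, then
\[
\hat\Sigma(\tilde\theta-\theta_0)=P_n[Wv]-P_n[Wu'\gamma_0]+\op .
\]
For $\hat\theta$, comparison with \eqref{eq:ne1} gives \eqref{eq:ALpi}. For
$\hat\theta^*$, comparison with \eqref{eq:ne2} then gives \eqref{eq:ALh}.

(b) Let $Z$ be uniform on $[0,1]$, let $\epsilon$ be an independent standard
normal variable, and set $X=Z^2+\epsilon$ and $Y=X+\epsilon$. Then
$\theta_0=(0,0,1)'$ and $W=(1,Z,Z^2)'$. Let $\hat\pi$ and $\hat h$ be the
least-squares fits of $X$ and $Y$ on $W$. Their coefficients are
$\sqrt n$-consistent, and
\[
P[W(\hat\pi-\pi_0)]=\Sigma_0P_n[WW']^{-1}P_n[Wu]=P_n[Wu]+\op,
\]
with the same identity for $\hat h$ and $v$. Thus Assumptions
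\ref{a:exog}--\ref{a:fs} hold, and both estimators are consistent.

Take an infinitely differentiable $b$ supported in $[-1,1]$ with $b(0)=1$, and
replace $\hat\pi$ by $\hat\pi+b_n$, where
\[
b_n(z):=\sum_{i=1}^nb\big(n^4(z-Z_i)\big).
\]
Then $b_n\in\cH$, and the triangle inequality gives
$P[b_n^2]^{1/2}\le n^{-1}\|b\|_{L_2(\R)}$. Hence every condition other than the
norm bound continues to hold. With probability at least $1-n^{-2}$, no two sample
points are within $n^{-4}$ of each other, and then $b_n(Z_i)=1$ for every $i$.
Adding one to the last regressor leaves the slope estimates unchanged and lowers
the intercept estimate by the coefficient on that regressor. Both intercept
estimates therefore converge in probability to $-1$, whereas $\alpha_0=0$.
\end{proof}

\end{document}
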